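# Denoising the k-Distance: The Minimax Rate under Gaussian Noise in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ arbitrary points of $\mathbb R^d$ is perturbed by independent isotropic Gaussian noise of known variance $\sigma^2$. We determine how accurately the $k$-distance to the original points can be recovered in the uniform norm. For all $d$ and all $k\le n/2$, the minimax error is, up to universal constants,
$$\sigma\Big(\sqrt{d/k}+\frac{\log(n/k)}{\log n}\big((d\log n)^{1/4}+\sqrt{\log n}\big)\Big).$$
When $k\le n^{1-\Omega(1)}$, it is attained by subtracting $d\sigma^2$ from the squared $k$-distance to the noisy points. For larger $k$ we attain it by deconvolving distances. The second term alone is the minimax error for the persistence diagram in each fixed positive degree, when $C\log n\le d\le n$ and $k\le cn$, with constants that depend on the degree.

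## 1 Introduction

**Motivation and prior work.** Chazal, Cohen-Steiner, and Mérigot [1] introduced the distance to a measure so that geometric inference could survive outliers and noise. For a cloud of $n$ points and the mass $m=k/n$, it is the *$k$-distance*: the root mean square of the distances to the $k$ nearest points.

Guibas, Mérigot, and Morozov [2] replaced it by a power distance with only $n$ sites, the witnessed $k$-distance. Their guiding example is a sample blurred by a Gaussian of variance $\sigma^2$. They control the blur through Wasserstein stability, which costs
$$\sigma\sqrt d/\sqrt m .$$
This term is large in the situation that motivates the theory, where the dimension is high and the mass is small. How much of it is unavoidable?

Later work studied the size of the representation [3, 4, 5] and the sampling error [6]. The closest work on removing the noise is that of Caillerie, Chazal, Dedecker, and Michel [7], who deconvolve the measure before taking the distance to it. In fixed dimension and under moment conditions, Gaussian deconvolution has Wasserstein error of order $(\log n)^{-1/2}$, and this is optimal [8]. Stability then gives an error of order $(m\log n)^{-1/2}$, with a constant that depends on $d$.

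Manifold estimation and denoising [9, 10] assume that the hidden points lie on a low-dimensional set. The damage that high-dimensional noise does to standard persistence computations is documented in [11, 12]. To our knowledge, the best accuracy available to an arbitrary procedure was not known.

**Contributions.** Let $Y=(y_1,\dots,y_n)$ be any list of points in $\mathbb R^d$, with repetitions and outliers allowed. We observe
$$P=(p_1,\dots,p_n),\qquad p_i=y_i+\sigma Z_i,$$
where the $Z_i$ are independent standard Gaussian vectors and $\sigma$ is known.

The *minimax error* is the infimum of the numbers $r$ for which some estimator $\hat f$, possibly randomized, satisfies $\|\hat f-d_{Y,k}\|_\infty\le r$ with probability at least $0.9$ for every $Y$. The supremum norm is over all of $\mathbb R^d$. Put
$$\varepsilon_k=\sqrt{\frac dk}+\frac{\log(n/k)}{\log n}\Big((d\log n)^{1/4}+\sqrt{\log n}\Big).$$

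**Minimax Theorem.** *There are universal constants $c,C>0$ such that, for all $d\ge1$ and $1\le k\le n/2$, the minimax error lies between $c\sigma\varepsilon_k$ and $C\sigma\varepsilon_k$. Moreover, from $P$ one can choose a single cloud $\hat Y$ of $n$ points such that, with probability at least $0.9$,*
$$\|d_{\hat Y,k}-d_{Y,k}\|_\infty\le C\sigma\varepsilon_k\qquad\text{for all }k\le n/2 .$$

So, apart from the term $\sqrt{d/k}$, the dimension enters through $d^{1/4}$ and the mass through $\log(1/m)$. The formula has three consequences.

- For $k\le n^{1-\Omega(1)}$, the function $(d_{P,k}^2-d\sigma^2)_+^{1/2}$ is optimal up to a constant factor (Theorem 1). Its sublevel sets are those of the ordinary $k$-distance, reindexed. The same correction improves the guarantee for the witnessed $k$-distance (Corollary 1).
- In fixed dimension, the factor $m^{-1/2}$ that comes with Wasserstein deconvolution improves to $\log(1/m)$, and no further.
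- For $k=n/2$, reaching an error of order $\sigma$ takes $\exp(\Theta(d^{1/3}))$ points.

The barrier also applies to the topological information that the $k$-distance is used to extract.

**Persistence Theorem.** *Fix $q\ge1$. Suppose that $d\ge C_q\log n$, that $1\le k\le c_qn$, and that either $d\le n$ or $k\le n^{3/4}$. Then the minimax bottleneck error for the degree-$q$ persistence diagram of $d_{Y,k}$ is, up to factors depending only on $q$,*
$$\sigma\,\frac{d^{1/4}\log(n/k)}{(\log n)^{3/4}} .$$

The case $k=1$ is the ordinary Čech filtration. The proof exhibits a cloud with a well-sampled hole that cannot be told apart, after noise, from a cloud of isolated points.

These are worst-case statements, and the hard clouds contain outliers scattered through the ambient space. When $Y$ consists of a few tight clusters, spectral projection can do better [13]. Our estimators of the function are explicit. The cloud $\hat Y$ and the estimated diagram are obtained by a search, for which we claim no running time.

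**Techniques and credit.** The shift of squared distances by isotropic noise, and the resulting scale $d^{1/4}$, are familiar from mixture learning and kernel methods [14, 15].

To go below that scale, we deconvolve the one-dimensional distribution of the distances to the query. We use Stefanski's unbiased estimator of an entire function of a normal mean [16], realized by adding imaginary noise. Applied to *even* band-limited functions of the distance, it gives the optimal resolution at all radii and in all dimensions. A local principal component analysis, related to [13, 17], makes the estimate uniform in the query.

The lower bound uses moment matching [18, 19] and Chebyshev extrapolation, the latter as in support-size estimation [20].

## 2 k-Distance and noise

**Definition 1.** For a set $S$ of $k$ indices, let $\delta_S(x)^2=\frac1k\sum_{i\in S}\|x-y_i\|^2$. The *$k$-distance* to $Y$ is $d_{Y,k}=\min_S\delta_S$.

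We abbreviate it by $f$. Each $\delta_S$ is 1-Lipschitz, and so is $f$. If $b_S$ is the barycenter of $(y_i)_{i\in S}$ and $V_S=\delta_S(b_S)^2$, then
$$\delta_S(x)^2=\|x-b_S\|^2+V_S. \tag{1}$$
This is the power distance representation used in [2].

**Notation.** By scaling, we take $\sigma=1$. Throughout, $1\le k\le n/2$, and
$$L=\log(n/k),\qquad \Lambda=\log n,\qquad h(t)=(dt)^{1/4}+\sqrt t,\qquad \eta=h(\Lambda).$$
Thus $\varepsilon_k=\sqrt{d/k}+L\eta/\Lambda$ and $\log2\le L\le\Lambda$. The letters $c,C$ denote positive universal constants that may change from line to line. We use the standard concentration, symmetrization and maximal inequalities in [21].

**Estimating a norm.** For $z\in\mathbb R^N$, write $[z]=(\|z\|^2-N)_+^{1/2}$.

**Lemma 1.** *Let $F\subseteq\mathbb R^N$ be a linear subspace, let $Z$ be standard Gaussian in $\mathbb R^N$, let $t\ge1$, and put $b=\sqrt{Nt}+t$. With probability at least $1-e^{-t}$, every $v\in F$ satisfies*
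$$\big|[v+Z]-\|v\|\big|\le C\Big(\sqrt{\dim F}+\sqrt t+\min\{\sqrt b,\ b/\|v\|\}\Big).$$

*Proof.* With the stated probability, the projection of $Z$ on $F$ has norm $w\le C(\sqrt{\dim F}+\sqrt t)$, and $b'=|\|Z\|^2-N|\le Cb$. Put $a=\|v\|$ and $a'=[v+Z]$. Expanding the square gives
$$|a'-a|\,(a'+a)\le 2wa+b'.$$
Since $a'+a\ge a$, we get $|a'-a|\le2w+b'/(a'+a)\le 2w+b'/a$. Since also $a'+a\ge|a'-a|$, we get $|a'-a|\le2w+\sqrt{b'}$. ∎

As a first application, let $e_{ij}=(\|p_i-p_j\|^2-2d)_+^{1/2}$. A union bound shows that, with probability at least $1-n^{-3}/100$,
$$\big|e_{ij}-\|y_i-y_j\|\big|\le C\eta\qquad\text{for all }i,j. \tag{2}$$

## 3 Debiased k-distance

**Definition 2.** Let $\tilde\delta_S(x)=\big(\frac1k\sum_{i\in S}\|x-p_i\|^2-d\big)_+^{1/2}$. The *debiased $k$-distance* is
$$\tilde f=\min_S\tilde\delta_S=(d_{P,k}^2-d)_+^{1/2}.$$

**General error bound.** The estimate below holds for all $k$-subsets at once, so it does not matter how the noise affects the choice of neighbors.

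**Theorem 1.** *With probability at least $1-1/(40k^2)$, for all $S$ and $x$,*
$$|\tilde\delta_S(x)-\delta_S(x)|\le C\Big(\sqrt{d/k}+\sqrt L+\min\Big\{h(L),\frac{h(L)^2}{\delta_S(x)}\Big\}\Big). \tag{3}$$
*In particular, $\|\tilde f-f\|_\infty\le C(\sqrt{d/k}+h(L))\le C(\Lambda/L)^{3/4}\varepsilon_k$.*

*Proof.* Fix $S$. As $x$ varies, the vector $v=(y_i-x)_{i\in S}\in\mathbb R^{kd}$ stays in a subspace of dimension at most $d+1$. We have $\|v\|=\sqrt k\,\delta_S(x)$ and $[v+(Z_i)_{i\in S}]=\sqrt k\,\tilde\delta_S(x)$.

Apply Lemma 1 with $t=\log\big(40k^2\binom nk\big)\le CkL$, so that $b\le Ckh(L)^2$. Dividing by $\sqrt k$ and taking a union bound over $S$ gives (3). Finally, $h(L)\le(L/\Lambda)^{1/4}\eta$. ∎

**Witnesses.** Let $S_j$ index the $k$ nearest neighbors of $p_j$ in $P$, including $p_j$, and set $\tilde f^{\,w}=\min_j\tilde\delta_{S_j}$. This is the witnessed $k$-distance of [2], with the same correction.

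**Corollary 1.** *With probability at least $0.9$, every nonempty compact set $K\subseteq\mathbb R^d$ satisfies*
$$\|\tilde f^{\,w}-d_K\|_\infty\le3\|d_{Y,k}-d_K\|_\infty+C\big(\sqrt{d/k}+\eta\big).$$

*Proof.* Assume (2) and (3), and let $r=\|f-d_K\|_\infty$. The lower bound on $\tilde f^{\,w}$ follows from $\tilde f^{\,w}\ge\tilde f$.

The set $S_j$ minimizes $\sum_{i\in S}e_{ij}^2$, so (2) gives $\delta_{S_j}(y_j)\le f(y_j)+C\eta$. Given $x$, let $z$ be a nearest point of $K$, and let $y_j$ be nearest to $z$. Then $\|z-y_j\|\le f(z)\le r$ and $f(y_j)\le2r$. Hence $\delta_{S_j}(x)\le d_K(x)+3r+C\eta$. Apply (3). ∎

The first term involves only the noise-free points and is bounded in [2, Proposition 2]. The second replaces the term $\sqrt{d/m}$.

## 4 Deconvolved k-distance

We now remove the factor $(\Lambda/L)^{3/4}$ from Theorem 1.

**Assumptions.** Theorem 1 already gives the error $C\varepsilon_k$ unless
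$$n\text{ exceeds a large universal constant},\qquad n/k\le n^{1/1000},\qquad \sqrt{d/k}\le\eta. \tag{4}$$
We assume (4) in the constructions of this section. Then $\eta/(2\Lambda)\le\varepsilon_k\le2\eta$. We call a quantity *negligible* if it is at most $C\eta\Lambda^Cn^{-c}$. Such a quantity is $O(\varepsilon_k)$. Put $D=\lfloor n^{1/100}\rfloor$.

Adding a fresh standard Gaussian vector to $p_i$, and subtracting the same vector, gives two independent observations of $y_i$ with covariance $2I$. After another rescaling, we may therefore assume that we hold two independent copies
$$p_i'=y_i+Z_i',\qquad p_i''=y_i+Z_i''$$
with standard noise. We also draw independent standard Gaussian vectors $G_i$.

**Imaginary noise.** For $z\in\mathbb C^d$, write $z\cdot z=\sum_jz_j^2$, without conjugation. Square roots are principal, so their real part is nonnegative.

**Definition 3.** The *complex distance* from $x$ to the $i$-th point is
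$$\rho_i(x)=\sqrt{(p_i''+\mathrm iG_i-x)\cdot(p_i''+\mathrm iG_i-x)}.$$

We compare it with the true distance $r_i(x)=\|y_i-x\|$.

**Lemma 2.** *Fix $x$ and $i$.*

*(i) If $H$ is an even entire function of exponential type, then $\mathbb E\,H(\rho_i)=H(r_i)$.*

*(ii) There is a universal $C_1$ such that $\Omega=\Lambda/(40C_1\eta)$ satisfies $\mathbb E\,e^{2\Omega|\rho_i-r_i|}\le2n^{1/20}$.*

*Proof.* Put $\zeta=Z_i''+\mathrm iG_i$ and $v=y_i-x$.

(i) Because $H$ is even, $\Phi(z)=H(\sqrt{z\cdot z})$ is entire on $\mathbb C^d$, and it grows at most exponentially. The vectors $\zeta$ and $e^{\mathrm i\theta}\zeta$ have the same law. By the mean value property, the average of $\Phi(v+e^{\mathrm i\theta}\zeta)$ over $\theta$ is $\Phi(v)$. Take expectations.

(ii) Rotate so that $v=(r_i,0,\dots,0)$. Then
$$\rho_i^2=(r_i+\zeta_1)^2+\xi,\qquad \xi=\sum_{j\ge2}\zeta_j^2 .$$
Factoring the difference of squares shows that one of $\pm\rho_i$ is within $|\xi|^{1/2}$ of $r_i+\zeta_1$. Of these two roots, $\rho_i$ is at least as close to $r_i$ as the other. Hence $|\rho_i-r_i|\le|\zeta_1|+|\xi|^{1/2}$.

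The real and imaginary parts of $\xi$ are each distributed as a difference of two independent $\chi^2_{d-1}$ variables. So, for a universal $C_1$,
$$\mathbb P\big(|\rho_i-r_i|>C_1h(t)\big)\le e^{-t}\qquad(t\ge1).$$
Thus $|\rho_i-r_i|$ is stochastically dominated by $C_1h(1+X)$, where $X$ is a standard exponential variable. Since $h(t)\le\eta(1+t/\Lambda)$, the expectation in (ii) is at most $\mathbb E\,e^{(\Lambda+1+X)/20}\le2n^{1/20}$. ∎

Part (ii) is uniform in $r_i$. It allows us to use frequencies up to $\Omega$ at every distance from the query.

**Smoothing.** Let $j=\lceil L\rceil$ and $\alpha=\Omega/(2j+2)$. Let $U$ have density $\kappa(u)$ proportional to $(\sin(\alpha u)/(\alpha u))^{2j+2}$. We have
$$\int v^{2j}\Big(\frac{\sin v}v\Big)^{2j+2}dv\le\pi,\qquad \int\Big(\frac{\sin v}v\Big)^{2j+2}dv\ge2(\sin1)^{2j+2}\ge2^{-j}.$$
Therefore
$$(\mathbb E\,U^{2j})^{1/j}\le2\pi/\alpha^2\le C(L\eta/\Lambda)^2. \tag{5}$$

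For $t\ge0$, set $H_t(z)=\int_{-t}^t\kappa(u-z)\,du$. This is an even entire function of exponential type at most $\Omega$. For real $r$ it equals $\mathbb P(|r+U|\le t)$, which lies in $[0,1]$. The Phragmén–Lindelöf and Bernstein inequalities for entire functions bounded on the real line [22] give
$$|H_t(z)|\le e^{\Omega|\operatorname{Im}z|},\qquad |H_t'(z)|\le\Omega e^{\Omega|\operatorname{Im}z|}. \tag{6}$$

The next lemma recovers a trimmed sum of squares from smoothed counts.

**Lemma 3.** *Let $(r_i)_{i\in J}$ be at most $n$ numbers in $[a,b]\subseteq[0,\infty)$. Let $1\le k'\le\min(k,|J|)$, and let $T^2$ be the sum of the $k'$ smallest $r_i^2$. Suppose that $\hat N(t)$ is within $E$ of $N(t)=\sum_{i\in J}H_t(r_i)$ for all $t\in[a,b]$. Define*
$$\hat T^2=k'a^2+\int_a^b2t\,\min\big\{k',(k'-\hat N(t))_+\big\}\,dt .$$
*Then $|\hat T-T|\le C\sqrt k\,L\eta/\Lambda+2(b-a)\sqrt E$.*

*Proof.* Equip $J\times\mathbb R$ with the product $\lambda$ of counting measure and $\kappa(u)\,du$. For a function $g\ge0$, let $\mathcal T(g)$ be the infimum of $\|g\|_{L^2(\nu)}$ over measures $\nu\le\lambda$ of mass $k'$. The infimum selects the smallest values of $g$, so
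$$\mathcal T(g)^2=\int_0^\infty2t\,\big(k'-\lambda\{g\le t\}\big)_+\,dt .$$

Let $g_0(i,u)=r_i$, and let $g_1(i,u)$ be the point of $[a,b]$ nearest to $|r_i+u|$. Then $\mathcal T(g_0)=T$ and $|g_0-g_1|\le|u|$. For every admissible $\nu$, Hölder's inequality gives
$$\int u^2\,d\nu\le k^{1-1/j}\,(n\,\mathbb E\,U^{2j})^{1/j}\le ek\,(\mathbb E\,U^{2j})^{1/j}.$$
By (5) and the triangle inequality, $T_1=\mathcal T(g_1)$ is within $C\sqrt k\,L\eta/\Lambda$ of $T$.

Next, $T_1^2=k'a^2+\int_a^b2t\,(k'-N(t))_+\,dt$, so
$$|\hat T^2-T_1^2|\le\min(k',E)\,(b^2-a^2).$$
If $a\le b/2$, this gives $|\hat T-T_1|\le b\sqrt E\le2(b-a)\sqrt E$. Otherwise, use $\min(k',E)\le\sqrt{k'E}$ and divide by $\hat T+T_1\ge2a\sqrt{k'}$ to get the same bound. ∎

**Queries in a subspace.** Only the points near the boundary of the $k$-nearest-neighbor ball need to be deconvolved. We identify them with the first copy of the data and measure them with the second.

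**Proposition 1.** *Let $W\subseteq\mathbb R^d$ be a linear subspace of dimension at most $D$, chosen independently of $(p_i')$, $(p_i'')$ and $(G_i)$. There is an estimator $\hat f_W$ such that $\sup_{x\in W}|\hat f_W(x)-f(x)|\le C\varepsilon_k$ with probability at least $1-Cn^{-3}$.*

*Proof.* We condition on $W$.

*Step 1: the boundary layer.* Let $r_i'(x)=[p_i'-x]$. The vectors $y_i-x$, $x\in W$, lie in a subspace of dimension at most $D+1$. By Lemma 1, with probability at least $1-n^{-3}$,
$$|r_i'(x)-r_i(x)|\le w:=C\sqrt D\,\eta\qquad\text{for all }i\text{ and all }x\in W .$$
Condition on a first copy with this property. Given $x\in W$, let $s$ be the $k$-th smallest $r_i'$, and put
$$I=\{i:r_i'<s-2w\},\qquad J=\{i:|r_i'-s|\le2w\},\qquad k'=k-|I| .$$

The $k$-th smallest $r_i$ lies in $[s-w,s+w]$. Hence every set of $k$ true nearest neighbors contains $I$ and is contained in $I\cup J$. For $i\in J$, the number $r_i$ lies in $[a,b]=[(s-3w)_+,s+3w]$. With $T$ as in Lemma 3,
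$$kf(x)^2=A^2+T^2,\qquad A^2=\sum_{i\in I}r_i^2. \tag{7}$$

We will use the sign-pattern bound [23, Section 6.2]: $O(n)$ polynomials of bounded degree in $D+O(1)$ real variables take at most $n^{CD}$ sign patterns. The sets $I$ and $J$ are obtained by comparing the numbers $\|p_i'-x\|^2$ with two thresholds. So they take at most $n^{CD}$ values as $x$ ranges over $W$.

*Step 2: the interior.* Let $\hat A=[(p_i''-x)_{i\in I}]$, or $0$ if $I$ is empty. Apply Lemma 1 to each possible $I$, with $\dim F\le D+1$ and $t=CD\Lambda$. With probability at least $1-n^{-3}$,
$$|\hat A-A|\le Ck^{1/4}\sqrt D\,\eta\qquad\text{for all }x\in W .$$
Thus $|\hat A-A|/\sqrt k$ is negligible.

*Step 3: the smoothed counts.* Put $\beta=\Lambda/(10\Omega)$, and consider the rectangle $\mathcal R=[a-\beta,b+\beta]+\mathrm i[-\beta,\beta]$. Define
$$\hat N(t)=\sum_{i\in J}\operatorname{Re}H_t(\rho_i)\,\mathbf 1\{\rho_i\in\mathcal R\}.$$
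If $i\in J$ and $\rho_i\notin\mathcal R$, then $|\rho_i-r_i|>\beta$. By Lemma 2 and (6),
$$|\mathbb E\hat N(t)-N(t)|\le\sum_{i\in J}e^{-\Omega\beta}\,\mathbb E\,e^{2\Omega|\rho_i-r_i|}\le2n^{19/20}. \tag{8}$$

To control the fluctuations, let
$$X=\sup_{x,Q}\Big|\sum_{i\in J(x)}\big(\mathbf 1\{\rho_i(x)\in Q\}-\mathbb P(\rho_i(x)\in Q)\big)\Big|,$$
where $x\in W$ and $Q\subset\mathbb C$ is a product of two bounded intervals.

The condition $\sqrt z\in Q$ is a semialgebraic condition of bounded complexity on $z$ and the endpoints of the intervals. Also, $\rho_i(x)^2$ is a quadratic polynomial in $x$. So, for each outcome of the noise, the vector $(\mathbf 1\{i\in J(x),\ \rho_i(x)\in Q\})_{i\le n}$ takes at most $n^{CD}$ values.

Symmetrization and the maximal inequality for finitely many Rademacher sums give $\mathbb EX\le C\sqrt{nD\Lambda}$. Both require only that the summands be independent. Changing the noise of one point changes $X$ by at most $1$. Hence $X\le C\sqrt{nD\Lambda}$ with probability at least $1-n^{-3}$.

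Since $\Omega w\le C\sqrt D\Lambda$, we can partition $\mathcal R$ into at most $C\sqrt D\Lambda^2n^{3/10}$ rectangles of diameter at most $n^{-3/20}/\Omega$. By (6), on each of them $H_t$ has modulus at most $n^{1/10}$ and oscillation at most $n^{-1/20}$. Replacing $H_t$ by a constant on each rectangle gives, for all $x$ and $t$,
$$|\hat N(t)-\mathbb E\hat N(t)|\le2n^{19/20}+C\sqrt D\Lambda^2n^{2/5}X\le Cn^{19/20}.$$
Together with (8), this verifies the hypothesis of Lemma 3 with $E=Cn^{19/20}$.

*Step 4: the estimator.* Set
$$\hat f_W(x)=\sqrt{(\hat A^2+\hat T^2)/k}.$$
By (7), its error is at most $(|\hat A-A|+|\hat T-T|)/\sqrt k$. We have
$$(b-a)\sqrt{E/k}\le C\eta\,n^{1/200-1/40+1/2000},$$
which is negligible. By Step 2 and Lemma 3, the error is therefore $CL\eta/\Lambda$ plus negligible terms. ∎

**Finding the subspace.** If $d\le D$, we can take $W=\mathbb R^d$. Suppose that $d>D$. Then $\eta\ge n^{1/400}$, so both $\sqrt{n/k}$ and $\sqrt L$ are negligible.

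Proposition 1 requires $W$ to be independent of the two copies it uses, so we need a third. Splitting twice produces four independent copies with covariance $4I$. After rescaling, we keep three of them, and we call the third $p_i^\circ=y_i+Z_i^\circ$.

**Lemma 4.** *Assume $d>D$. From $(p_i^\circ)$ one can construct a linear subspace $W$ of dimension at most $D$ such that, with probability at least $1-Cn^{-3}$, every $k$-set $S$ with $V_S\le(5\Lambda\eta)^2$ has $\operatorname{dist}(b_S,W)\le C\varepsilon_k$.*

*Proof.* Compute the $e_{ij}$ from this copy. With the stated probability, (2) holds and the $n\times d$ matrix $Z^\circ$ has operator norm at most $C(\sqrt n+\sqrt d)$. Put $R=\Lambda^3\eta$ and
$$N_j=\{i:e_{ij}\le2R\},\qquad M_j=\{i:e_{ij}\le10R\}.$$

Among the sets $N_j$ with at least $k/2$ elements, select a maximal disjoint family. It has at most $2n/k$ members. For each selected $j$, take the mean $c_j$ of $(p_i^\circ)_{i\in M_j}$. Take also the top $D_0=\lfloor n^{1/200}\rfloor$ right singular vectors of the matrix with rows $p_i^\circ-c_j$, $i\in M_j$. Let $W$ be the span of all these vectors. By (4), $\dim W\le D$.

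That matrix is the sum of two matrices: the centered hidden points, of Frobenius norm at most $11R\sqrt n$, and the centered noise, of operator norm at most $\|Z^\circ\|$. Its singular value of index $D_0+1$ is therefore at most $11R\sqrt{n/D_0}+\|Z^\circ\|$.

Let $\pi^\perp$ be the projection on $W^\perp$. Since $c_j\in W$, the matrix with rows $\pi^\perp y_i$, $i\in M_j$, has operator norm at most
$$11R\sqrt{n/D_0}+2\|Z^\circ\|\le C\sqrt k\,\varepsilon_k .$$
Here we used that $R\sqrt{n/(kD_0)}$ and $\sqrt{n/k}$ are negligible. Consequently, the barycenter of any $k/2$ or more hidden points indexed in $M_j$ is within $C\varepsilon_k$ of $W$.

Now let $V_S\le(5\Lambda\eta)^2$, and put $S_0=\{i\in S:\|y_i-b_S\|\le R/2\}$. Markov's inequality gives $|S_0|\ge k/2$. The barycenter of $S_0$ differs from $b_S$ by at most
$$\frac2k\sum_{i\in S\setminus S_0}\|y_i-b_S\|\le\frac{4V_S}R\le\frac{100\eta}\Lambda\le C\varepsilon_k .$$
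For $i\in S_0$, (2) gives $S_0\subseteq N_i$. By maximality, $N_i$ meets a selected $N_j$, and then (2) gives $S_0\subseteq M_j$. The claim follows. ∎

**Bound.** We now put the pieces together.

**Theorem 2.** *For all $d$ and $k\le n/2$, there is an estimator $\hat f_k$ with $\|\hat f_k-f\|_\infty\le C\varepsilon_k$ with probability at least $1-1/(20k^2)$.*

*Proof.* If (4) fails, use Theorem 1. If (4) holds and $d\le D$, use Proposition 1 with $W=\mathbb R^d$. Otherwise, take $W$ from Lemma 4, let $\pi$ be the projection on $W$, and compute $\tilde f$ from any one copy. Define
$$\hat f_k(x)=\begin{cases}\tilde f(x)&\text{if }\tilde f(x)\ge\Lambda\eta,\\[2pt] \big(\hat f_W(\pi x)^2+\|x-\pi x\|^2\big)^{1/2}&\text{otherwise.}\end{cases}$$
Since $n$ is large, the conclusions of Theorem 1, Proposition 1 and Lemma 4 hold together with the required probability. In particular, $\|\tilde f-f\|_\infty\le C\eta$.

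In the first case, every $\delta_S(x)$ is at least $\Lambda\eta/2$. So (3) bounds the error by $C(\sqrt{d/k}+\sqrt L+\eta/\Lambda)\le C\varepsilon_k$.

In the second case, $f(x)\le2\Lambda\eta$. By (1), Lemma 4 applies to a set that is optimal at $x$. It follows that $\|x-\pi x\|\le3\Lambda\eta$, and hence $f(\pi x)\le5\Lambda\eta$. So Lemma 4 also applies to a set that is optimal at $\pi x$.

For any $S$, both $\delta_S(x)$ and $(\delta_S(\pi x)^2+\|x-\pi x\|^2)^{1/2}$ are within $\operatorname{dist}(b_S,W)$ of
$$\big(\|\pi x-\pi b_S\|^2+\|x-\pi x\|^2+V_S\big)^{1/2}.$$
Using this for the two optimal sets gives
$$\Big|f(x)-\big(f(\pi x)^2+\|x-\pi x\|^2\big)^{1/2}\Big|\le C\varepsilon_k .$$
Proposition 1 finishes the proof. ∎

## 5 Lower bound

**Hiding an atom.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We construct a measure with an atom that, after noise, is almost identical to a measure with a large empty ball in place of the atom.

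**Lemma 5.** *Let $1/n\le m\le1/2$. There are probability measures $\mu_0,\mu_1$ on $\mathbb R^d$ and a radius $\Delta\ge c\,\eta\log(1/m)/\Lambda$ such that:*

*(i) $\mu_0(\{0\})\ge m$;*

*(ii) the rest of $\mu_0$, and all of $\mu_1$, lie in $\{\|y\|\ge\Delta\}$;*

*(iii) the total variation distance between $\mu_0*\gamma$ and $\mu_1*\gamma$ is at most $1/(10n)$.*

*Proof.* Put
$$u=\log(1/m),\qquad j=\lceil\Lambda\rceil+2,\qquad B=e^{-2}\sqrt{j(d+j)},\qquad \Delta=\sqrt B\,\tanh\frac u{2j}.$$
Since $u\le j$, we have $\Delta\ge\sqrt B\,u/(4j)\ge c\,\eta u/\Lambda$.

The increasing affine map from $[\Delta^2,B]$ onto $[-1,1]$ sends $0$ to $-\cosh(u/j)$. Let $a_0,\dots,a_j$ be the preimages of the extremal points of the Chebyshev polynomial of degree $j$. Lagrange interpolation gives numbers $\lambda_l$ such that $Q(0)=\sum_l\lambda_lQ(a_l)$ for every polynomial $Q$ of degree at most $j$.

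The $\lambda_l$ alternate in sign. Taking for $Q$ the constant $1$, and then the rescaled Chebyshev polynomial, gives
$$\sum_l\lambda_l=1,\qquad\sum_l|\lambda_l|=\cosh u .$$
With $M=(1+\cosh u)/2\le1/m$, define the probability measures
$$\theta_0=\frac1M\Big(\delta_0+\sum_l\lambda_l^-\delta_{a_l}\Big),\qquad\theta_1=\frac1M\sum_l\lambda_l^+\delta_{a_l},$$
where $\delta_a$ here denotes a Dirac mass. Their moments agree up to order $j$. Let $\mu_i$ be the law of $\sqrt a\,\omega$, where $a\sim\theta_i$ and $\omega$ is an independent uniform unit vector. Properties (i) and (ii) hold.

The density of $\mu_i*\gamma$ with respect to $\gamma$ is $g_i(z)=\int e^{\langle y,z\rangle-\|y\|^2/2}\,d\mu_i(y)$. The inner product in $L^2(\gamma)$ of the integrands for $y$ and $y'$ is $e^{\langle y,y'\rangle}$. Expanding this exponential and averaging over directions gives
$$\|g_0-g_1\|_{L^2(\gamma)}^2=\sum_{l>j}\frac{\big(\int a^l\,d(\theta_0-\theta_1)\big)^2}{2^l\,l!\;d(d+2)\cdots(d+2l-2)} .$$
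The product $d(d+2)\cdots(d+2l-2)$ is at least $\max(d^l,l!)\ge((d+l)/(2e))^l$. So the $l$-th term is at most
$$\Big(\frac{e^2B^2}{l(d+l)}\Big)^l\le e^{-2l}.$$
The total variation distance is therefore at most $e^{-j}/2\le1/(10n)$. ∎

**Proof of the Minimax Theorem.** *The term $L\eta/\Lambda$.* Use Lemma 5 with $m=k/n$, and draw the $y_i$ independently, all from $\mu_0$ or all from $\mu_1$. The two laws of $P$ are within total variation $0.1$.

Under $\mu_1$, we always have $f(0)\ge\Delta$. Under $\mu_0$, we have $f(0)=0$ with probability at least $1/2$, because $k$ is a median of the binomial law with parameters $n$ and $k/n$.

Suppose an estimator has error less than $\Delta/2$ with probability $0.9$ for every $Y$. Then the event $\hat f(0)<\Delta/2$ has probability at least $0.45$ under $\mu_0$ and at most $0.1$ under $\mu_1$. This is a contradiction.

*The term $\sqrt{d/k}$.* Place $k$ points at $y\sim N(0,I/k)$, and the other $n-k\ge k$ points at a fixed, very distant point $z$. Then $f(x)=\min(\|x-y\|,\|x-z\|)$.

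Given an estimator with error $r$, choose $\hat y$ with $\|\hat y\|\le\|z\|/2$ and $\hat f(\hat y)\le r$. If $\|z\|$ is large enough, then with probability at least $0.8$ such a point exists and satisfies $\|\hat y-y\|\le2r$. The posterior law of $y$ is Gaussian with covariance $I/(2k)$, and among balls of a given radius the one centered at its mean has the most mass. Hence $\mathbb P(\chi_d^2\le8kr^2)\ge0.8$, which forces $r\ge c\sqrt{d/k}$.

*The upper bound.* Since $\sum_k1/(20k^2)<0.1$, the conclusions of Theorem 2 hold for all $k\le n/2$ at once with probability at least $0.9$.

Enumerate the clouds with rational coordinates. Let $\hat Y$ be the first that satisfies $\|d_{\hat Y,k}-\hat f_k\|_\infty\le2C\varepsilon_k$ for all $k\le n/2$, or any cloud if there is none. On the event above, every rational cloud close enough to $Y$ qualifies. Hence $\|d_{\hat Y,k}-d_{Y,k}\|_\infty\le3C\varepsilon_k$ for all $k\le n/2$. ∎

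The pair $\mu_0,\mu_1$ gives the same lower bound $cL\eta/\Lambda$ for estimating the distance $d_{\mu,k/n}$ to an unknown measure $\mu$ from $n$ samples of $\mu*\gamma$. In that model our upper bound holds after adding the noise-free sampling error $\|d_{Y,k}-d_{\mu,k/n}\|_\infty$.

## 6 Persistence diagrams

We take homology over a field and use two standard facts. A filtered finite union of closed convex sets has the same persistence module as its nerve [24]. Two filtrations of a finite complex whose values differ by at most $r$ have diagrams at bottleneck distance at most $r$ [25].

**Pairwise distances suffice.** The following lemma is close to the arguments used for dimension reduction in [26].

**Lemma 6.** *If the corresponding pairwise distances in two clouds of $n$ points differ by at most $r$, then the diagrams of their $k$-distances are within bottleneck distance $r$.*

*Proof.* The set $\{f\le t\}$ is the union of the balls $\{\delta_S\le t\}$. A family $\mathcal S$ of these balls has a common point exactly when $t^2$ is at least
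$$\min_x\max_{S\in\mathcal S}\delta_S(x)^2=\max_\lambda\min_x\sum_i\lambda_i\|x-y_i\|^2=\max_\lambda\frac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2 .$$
Here $\lambda$ ranges over the convex hull of the vectors $\mathbf 1_S/k$, $S\in\mathcal S$, and the first equality is the convex–concave minimax theorem. By the triangle inequality in $L^2(\lambda\otimes\lambda)$, the square root of the last expression changes by at most $r$ between the two clouds. ∎

**Proof of the Persistence Theorem.** Since $d\ge\Lambda$, the claimed rate is of order $L\eta/\Lambda$.

*Upper bound.* If $k\le n^{3/4}$, choose any cloud whose pairwise distances are within $C\eta$ of the $e_{ij}$. By (2), one exists with probability at least $0.9$. By Lemma 6, its diagram has error $O(\eta)$, and $L\ge\Lambda/4$.

If $k>n^{3/4}$ and $d\le n$, then $\sqrt{d/k}\le d^{1/4}n^{-1/8}\le CL\eta/\Lambda$. Use the cloud $\hat Y$ of the Minimax Theorem and the stability of diagrams in the uniform norm [25].

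*Lower bound.* Apply Lemma 5 with $m=40(q+2)^2k/n$. If $c_q$ is small enough, then $m\le1/2$ and $\log(1/m)\ge L/2$, so $\Delta\ge cL\eta/\Lambda$.

Let $V$ consist of the first $q+2$ standard basis vectors multiplied by $\tau\Delta$, where $\tau\le1/8$ is a small constant depending on $q$. Draw independently $y_i=v_i+z_i$, where $v_i$ is uniform on $V$ and the $z_i$ all have law $\mu_0$ or all have law $\mu_1$. The two laws of $P$ are again within total variation $0.1$.

*Under $\mu_1$, no class is born early.* Since $d\ge C_q\Lambda$, with probability at least $0.9$ the directions of the $z_i$ have pairwise inner products at most $1/2$. Then $\|z_i-z_j\|\ge\Delta$, and so $\|y_i-y_j\|\ge\Delta/2$, for all $i\ne j$.

For $k\ge2$ this gives $V_S\ge\Delta^2/16$ for all $S$, so the sublevel sets below $\Delta/4$ are empty. For $k=1$ they are unions of disjoint balls. In both cases, every degree-$q$ class is born at $\Delta/4$ or later.

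*Under $\mu_0$, an early class persists.* The number of points placed exactly at a given vertex of $V$ is binomial with mean at least $40(q+2)k$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ every vertex receives at least $k$ points. Then $f\le d_V$.

Put
$$t_1=\tau\Delta\sqrt{\frac q{q+1}},\qquad t_3=\tau\Delta\sqrt{\frac{q+1}{q+2}},\qquad t_2=\frac{t_1+t_3}2 .$$
For $t\in[t_1,t_3)$, the nerve of the balls of radius $t$ around $V$ is the boundary of a $(q+1)$-simplex. So a degree-$q$ class of $\{d_V\le t\}$ persists throughout this interval.

Let $\mathcal B$ be the closed ball of radius $\Delta/2$ around the origin. Every $y_i\notin V$ is at distance at least $\Delta/4$ from $\mathcal B$. If $x\in\mathcal B$ and $f(x)\le t_2$, such points make up at most a fraction $16\tau^2$ of the $k$ nearest neighbors of $x$. Hence
$$d_V(x)\le t':=t_2(1-16\tau^2)^{-1/2}.$$
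Choose $\tau$ so small that $t'<t_3$. Then
$$\{d_V\le t_1\}\subseteq\mathcal B\cap\{f\le t_1\}\subseteq\mathcal B\cap\{f\le t_2\}\subseteq\{d_V\le t'\}.$$

The composite inclusion is nonzero on degree-$q$ homology, so the middle one is too. The last set lies in the interior of $\mathcal B$, so the two middle sets are unions of components of the corresponding sublevel sets of $f$. The diagram of $f$ therefore has a point born by $t_1\le\Delta/8$ and still alive at $t_2$.

*Conclusion.* Any diagram of the first kind is at bottleneck distance at least
$$r=\min\{(t_2-t_1)/2,\ \Delta/8\}$$
from any diagram of the second kind. This is $\Delta$ times a positive constant depending only on $q$. An estimator with error less than $r/2$ would distinguish the two laws of $P$ with error probability at most $0.2$ under each. That is impossible at total variation distance $0.1$. ∎
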